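# A Two-Phase Quasi-Newton Method: Global Convergence on Convex Functions and R-Order Greater than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the two-phase quasi-Newton scheme of Chakraborty and Panda is shown to converge globally, under Wolfe line searches, on every twice continuously differentiable convex function with a bounded level set. Neither uniform convexity nor their hypothesis on the search directions is needed, and rates independent of the dimension are obtained. A counterexample shows that this fails if the matrices are not averaged. If the averaging is switched off whenever the gradient norm has just been halved, global convergence is retained, and the R-order at a nondegenerate minimizer is at least the positive root of $\sigma^{n+1}=\sigma^n+2$. For $n\ge2$ this exceeds the order known for BFGS with exact line searches, although each late iteration uses only two gradients and unit steps.

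## 1 Introduction

Quasi-Newton methods build a substitute for the Hessian from differences of gradients, and among them BFGS has the most complete theory. Consider the problem
$$(P)\qquad \min_{x\in\mathbb R^n} f(x),\qquad f\in C^2(\mathbb R^n).$$
Powell [10] proved that BFGS with Wolfe searches converges on convex functions with bounded level sets. Global rates are given in [5, 7], and the known superlinear bounds for this method have the form $\exp(-ck\ln k)$ [7, 12].

An R-order above one has been obtained at a higher cost. Exact or suitably accurate line searches give the order $2^{1/n}$ [2, 14]. Under an additional assumption on the iterates, this improves to the positive root $\tau_n$ of $\tau^n=\tau^{n-1}+1$ (Ritter [11]; see also Schuller [13]). Kumada, Marumo and Takeda [8] recently attained $\tau_n$ from any starting point, using exact generalized eigenvectors of the Hessian in each update.

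Chakraborty and Panda [4] introduced a scheme with two phases. The first phase computes a BFGS update at a trial point and averages it with the old matrix, using a fixed weight $\lambda\in(0,1)$. The second phase steps from the old iterate with the averaged matrix. Their global convergence theorem assumes uniform convexity and the inequality
$$(p_k-p_{\bar k})^T\nabla f(x_{\bar k})<0 \tag{1}$$
between the two search directions at every iteration. The algorithm does not enforce (1), which serves to pass the decrease found in the first phase on to the second. Their superlinear convergence theorem adds a Lipschitz Hessian and takes unit steps near the solution for granted.

In this paper, these results are strengthened as follows.

- Global convergence holds without (1) and without uniform convexity, with explicit rates (Theorem 1).
- Unit steps are eventually accepted and the convergence is Q-superlinear (Theorem 2). Theorems 1 and 2 cover both the unmodified scheme of [4] and a class of variable weights.
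- A simple rule for the weights gives R-order at least $\sigma_n$, the positive root of $\sigma^{n+1}=\sigma^n+2$, with no assumption on the iterates (Theorem 3). We have $\sigma_n>\tau_n$ for all $n\geq 2$.
- No constant weight has both properties. A positive one can give R-order one (Example 1), and the weight zero can lead to a nonstationary limit (Theorem 4).

The closest precursor of Theorem 3 is Powell's result [9] that unit steps give finite termination on quadratics when every other update is skipped; see also [1]. With weight zero and unit steps, the two-phase scheme is of this type.

Section 2 describes the scheme, Section 3 proves its convergence, and Section 4 contains the examples and a comparison of orders.

## 2 The two-phase scheme with variable weights

Let $x_0\in\mathbb R^n$ and $B_0\succ0$ be arbitrary, and write $g_k=\nabla f(x_k)$ and $H_k=B_k^{-1}$. The first phase computes
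$$x_{\bar k}=x_k+\alpha_{\bar k}p_{\bar k},\qquad p_{\bar k}=-H_kg_k. \tag{2}$$
With $s_k=x_{\bar k}-x_k$ and $y_k=\nabla f(x_{\bar k})-g_k$, the matrix is updated by
$$B_{\bar k}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad B_{k+1}=\lambda_kB_k+(1-\lambda_k)B_{\bar k}. \tag{3}$$
The second phase computes
$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_k=-H_{k+1}g_k. \tag{4}$$
Both step lengths are positive, and both displacements $s=s_k$ and $s=x_{k+1}-x_k$ satisfy the Wolfe conditions
$$f(x_k+s)\le f(x_k)+c_1g_k^Ts,\qquad \nabla f(x_k+s)^Ts\ge c_2g_k^Ts, \tag{5}$$
where $0<c_1<c_2<1$. Hence $y_k^Ts_k>0$ and every $B_k$ is positive definite. We assume $g_k\ne0$ for all $k$, since otherwise the scheme stops.

Fix $\lambda\in(0,1)$. The weights are called *admissible* if $0\le\lambda_k\le\lambda$ for all $k$, and $\lambda_k=\lambda$ whenever $k\ge1$ and $\|g_k\|>\frac12\|g_{k-1}\|$. The choice $\lambda_k\equiv\lambda$ of [4] is admissible. So is the switching rule
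$$\lambda_k=\begin{cases}0,& k\ge1\text{ and }\|g_k\|\le\frac12\|g_{k-1}\|,\\ \lambda,&\text{otherwise.}\end{cases} \tag{6}$$

## 3 Convergence of the scheme

**Assumption A.** The level set $\mathcal L=\{x: f(x)\le f(x_0)\}$ is convex with finite diameter $D$, and $mI\preceq\nabla^2f\preceq MI$ on $\mathcal L$, where $m\ge0$.

Every convex $C^2$ function with $\mathcal L$ bounded satisfies this assumption. It is in force throughout the section, and the weights are admissible. Denote
$$\phi_k=f(x_k)-\min f,\qquad h_k=g_k^TH_kg_k,\qquad d_k=-g_k^Ts_k,\qquad t_k=\frac{\|g_k\|^2}{h_k},$$
$$\Delta_k=\frac{\det B_{k+1}}{\det B_k},\qquad \Omega_k=\frac{s_k^TB_{k+1}s_k}{s_k^TB_ks_k}=\lambda_k+(1-\lambda_k)\frac{y_k^Ts_k}{s_k^TB_ks_k}.$$
By (2), $s_k^TB_ks_k=d_k^2/h_k$. The Hessian bounds and $f(x_{\bar k})\le f(x_k)$ give
$$\phi_k\le D\|g_k\|,\qquad \phi_k\le \tfrac12MD^2,\qquad 2m\phi_k\le\|g_k\|^2,\qquad m\|s_k\|^2\le2d_k. \tag{7}$$
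Since $y_k$ is an average of Hessians on $\mathcal L$ applied to $s_k$, we have $\|y_k\|^2\le My_k^Ts_k$. Taking traces in (3) and summing,
$$\operatorname{tr}B_N+(1-\lambda)\sum_{k<N}t_k\le\operatorname{tr}B_0+MN. \tag{8}$$

Following Powell [10], we compare this trace bound with the growth of the determinant. His argument controls the direction $p_{\bar k}$, whereas the iterate moves along $p_k$. The new point is that the determinant grows when the second phase makes little progress. This growth comes from the term $\lambda_kZ_k$ in the following form of the determinant formula of [4].

**Lemma 1.** *There is $Z_k\ge0$ such that*
$$\Delta_k=\Omega_k+\lambda_kZ_k,\qquad g_k^TH_{k+1}g_k=(1+Z_k)h_k/\Delta_k .$$

*Proof.* All these quantities are invariant under a linear change of variables, so take $B_k=I$. Put $e=s_k/\|s_k\|=-g_k/\|g_k\|$, and write $y_k=\omega\|s_k\|(e+z)$ with $\omega>0$ and $z\perp e$. Let $\kappa=(1-\lambda_k)\omega$. In the splitting $\mathbb Re\oplus e^\perp$,
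$$B_{k+1}=\begin{pmatrix}\lambda_k+\kappa&\kappa z^T\\ \kappa z&I+\kappa zz^T\end{pmatrix},\qquad \Omega_k=\lambda_k+\kappa .$$
Set $Z_k=\kappa\|z\|^2$. The lower right block has determinant $1+Z_k$, and its Schur complement is $\Omega_k-\kappa Z_k/(1+Z_k)$. The product of these two numbers is $\Delta_k$, and the reciprocal of the second is $e^TH_{k+1}e$. ∎

**Lemma 2.** *For all large $k$, $\;\|g_{k+1}-g_k\|^2\le\frac{2M}{c_1}(\phi_k-\phi_{k+1})$.*

*Proof.* The compact set $\{f\le f(x_1)\}$ lies in the interior of $\mathcal L$. So there is $r>0$ such that $x_{k+1}-v\in\mathcal L$ for all $k$ and all $\|v\|\le r$. For such $v$,
$$f(x_k)+g_k^T(x_{k+1}-v-x_k)\le f(x_{k+1}-v)\le f(x_{k+1})-g_{k+1}^Tv+\tfrac M2\|v\|^2 .$$
Together with the first condition in (5), this gives
$$(g_{k+1}-g_k)^Tv-\tfrac M2\|v\|^2\le(\phi_k-\phi_{k+1})/c_1 .$$
The right side tends to zero. If $\|g_{k+1}-g_k\|>Mr$, the left side can be made larger than $Mr^2/2$, so this happens only finitely often. For the other $k$, take $v=(g_{k+1}-g_k)/M$. ∎

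Choose $\eta\in(0,1)$, depending only on $\lambda$ and $c_2$, so small that
$$q:=(1-\eta)^2+\lambda\Big(\frac{(1-\eta)^3}{c_2}-1\Big)>1 .$$
Put $\theta=(1-\eta)^2/q\in(0,1)$ and $Q_k=\Delta_k(h_{k+1}/h_k)^\theta$. An index $k\ge1$ is called *stalled* if
$$\|s_k\|\max\{\|g_k-g_{k-1}\|,\ \|g_{k+1}-g_k\|\}<\eta d_k,$$
and *active* otherwise.

**Lemma 3.**

1. *For every $k$, $\;Q_k\ge(1-\lambda)(1-c_2)\min\{h_k,h_{k+1}\}/d_k$.*
2. *If $k$ is stalled, then $Q_k\ge\lambda(1-\eta)^2$.*
3. *If $k$ and $k+1$ are both stalled, then $Q_k\ge q$.*

*Proof.* By (5), $y_k^Ts_k\ge(1-c_2)d_k$. Hence $\Delta_k\ge\Omega_k\ge(1-\lambda)(1-c_2)h_k/d_k$, which gives part 1.

Let $k$ be stalled. Since $d_k\le\|g_k\|\|s_k\|$, we have $\|g_{k-1}\|<2\|g_k\|$, and so $\lambda_k=\lambda$. Also $-g_{k+1}^Ts_k\ge(1-\eta)d_k$. By the Cauchy–Schwarz inequality,
$$(1-\eta)^2d_k^2\le h_{k+1}\,s_k^TB_{k+1}s_k=h_{k+1}\Omega_kd_k^2/h_k .$$
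Therefore
$$\Delta_k\ge\Omega_k\ge\max\{\lambda,\ (1-\eta)^2h_k/h_{k+1}\}. \tag{9}$$
The geometric mean of the two lower bounds, with weights $1-\theta$ and $\theta$, gives part 2.

Suppose that $k+1$ is stalled too. Then $-g_k^Ts_{k+1}\ge(1-\eta)d_{k+1}$, that is, $g_k^TH_{k+1}g_{k+1}\ge(1-\eta)h_{k+1}$. The second Wolfe condition for the step (4) reads $g_{k+1}^TH_{k+1}g_k\le c_2\,g_k^TH_{k+1}g_k$. Using Lemma 1 and then (9),
$$(1-\eta)h_{k+1}\le c_2(1+Z_k)\frac{h_k}{\Delta_k}\le c_2(1+Z_k)\frac{h_{k+1}}{(1-\eta)^2}.$$
Thus $\lambda Z_k\ge q-(1-\eta)^2=q(1-\theta)$. By (9) and the weighted arithmetic–geometric mean inequality,
$$\Delta_k=\Omega_k+\lambda Z_k\ge q\Big(\theta\frac{h_k}{h_{k+1}}+1-\theta\Big)\ge q\Big(\frac{h_k}{h_{k+1}}\Big)^{\theta}.\qquad∎$$

### 3.1 Convergence analysis

**Theorem 1.** *Let Assumption A hold, and let $\{x_k\}$ be generated by (2)–(5) with admissible weights. There are $C,c>0$, depending only on $\lambda,c_1,c_2$, such that for all sufficiently large $N$,*
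$$f(x_N)-\min f\le \frac{CMD^2}{N^{1/3}} .$$
*If $m>0$, then also, for all sufficiently large $N$,*
$$f(x_N)-\min f\le \phi_0\exp\big(-c\,(m/M)^2N\big).$$

*Proof.* Here $C$ denotes constants depending only on $\lambda,c_1,c_2$, while $O(\cdot)$ may depend on the run. Choose $k_0\ge1$ so that Lemma 2 holds from $k_0-1$ on. Let $\mathcal A$ be the set of active indices in $[k_0,N)$.

We have $\det B_N\le(\operatorname{tr}B_N)^n$ and $h_N\det B_N\le\|g_N\|^2(\operatorname{tr}B_N)^{n-1}$. The gradients are bounded, so (8) gives
$$\sum_{k=k_0}^{N-1}\ln Q_k=\ln\frac{h_N^\theta\det B_N}{h_{k_0}^\theta\det B_{k_0}}\le O(\ln N).$$
Now bound each $Q_k$ from below by Lemma 3. When $k$ is stalled and $k+1$ is active, the bound falls short of $q$ by a constant factor. We charge this factor to $k+1$, which belongs to $\mathcal A$ unless $k+1=N$. This yields
$$N\ln q\le O(\ln N)+\sum_{k\in\mathcal A}\ln\frac{Cd_k}{\min\{h_k,h_{k+1}\}} .$$

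Let $\gamma_k=\min\{\|g_k\|,\|g_{k+1}\|\}$. Then $1/\min\{h_k,h_{k+1}\}\le(t_k+t_{k+1})/\gamma_k^2$. Since $\ln x\le x$, for any $R>0$ the term with index $k$ is at most
$$\ln\frac{CRMd_k}{\gamma_k^2}+\frac{t_k+t_{k+1}}{RM}.$$
Take $R=8/((1-\lambda)\ln q)$. By (8), the last fractions sum to at most $\frac14N\ln q+O(1)$. Hence, for large $N$,
$$\tfrac12N\ln q\le\sum_{k\in\mathcal A}\ln\frac{CMd_k}{\gamma_k^2}. \tag{10}$$
For $k\in\mathcal A$, Lemma 2 and the definition of an active index give
$$d_k^2\le CM\|s_k\|^2(\phi_{k-1}-\phi_{k+1}). \tag{11}$$

Put $\Theta_k=MD^2/\phi_k$. This sequence is increasing, and $\Theta_k\ge2$ by (7). From (11), $\|s_k\|\le D$ and $\gamma_k\ge\phi_{k+1}/D$, we get
$$\Big(\frac{Md_k}{\gamma_k^2}\Big)^2\le C\,\Theta_{k+1}^4\Big(\frac1{\Theta_{k-1}}-\frac1{\Theta_{k+1}}\Big)\le C\,\frac{\Theta_{k+1}}{\Theta_{k-1}}\big(\Theta_{k+1}^3-\Theta_{k-1}^3\big).$$
So each term in (10) is at most $\ln(\Theta_{k+1}/\Theta_{k-1})+C(\Theta_{k+1}^3-\Theta_{k-1}^3)$. These bounds are nonnegative, so we may sum them over all $k\in[k_0,N)$. The sum telescopes and gives $N\le C\Theta_N^3$, which is the first assertion.

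If $m>0$, then (7) and (11) give $d_k\le C(M/m)(\phi_{k-1}-\phi_{k+1})$ and $\gamma_k^2\ge2m\phi_{k+1}$. For a number $A\geq 1$ of the form $C(M/m)^2$, Bernoulli's inequality shows that the argument of the logarithm in (10) is at most
$$A\Big(\frac{\phi_{k-1}}{\phi_{k+1}}-1\Big)\le\Big(\frac{\phi_{k-1}}{\phi_{k+1}}\Big)^{A}.$$
Hence $\frac12N\ln q\le2A\ln(\phi_0/\phi_N)$. ∎

**Assumption B.** At a minimizer $x^*$ we have $\nabla^2f(x^*)\succ0$ and $\|\nabla^2f(x)-\nabla^2f(x^*)\|=O(\|x-x^*\|)$ as $x\to x^*$. Moreover $c_1<\frac12$, and each phase takes the unit step whenever it satisfies (5).

The next proof uses the function $\psi$ of Byrd and Nocedal [3] in the usual way.

**Theorem 2.** *Let Assumptions A and B hold, and let the weights be admissible. Then $x_k\to x^*$, the matrices $B_k$ and $H_k$ are bounded, $\alpha_{\bar k}=\alpha_k=1$ for all large $k$, and*
$$\sum_k\frac{\|x_{k+1}-x^*\|^2}{\|x_k-x^*\|^2}<\infty .$$
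*In particular, the convergence is Q-superlinear.*

*Proof.* The minimizer is unique, because the set of minimizers is convex and $x^*$ is isolated in it. By Theorem 1, the convex sets $\{f\le f(x_k)\}$ shrink to $x^*$. A tail of the run therefore satisfies Assumption A with $m>0$. Applying Theorem 1 to this tail gives $\sum_k\|x_k-x^*\|<\infty$.

Relations (2)–(5) are invariant under affine changes of variables, with the numbers $\lambda_k$ kept as they are. So assume $x^*=0$ and $\nabla^2f(0)=I$, and put $e_k=\|x_k\|$. Since $f(x_{\bar k})\le f(x_k)$, we have $\|x_{\bar k}\|=O(e_k)$. Hence
$$g_k=x_k+O(e_k^2),\qquad y_k=s_k+O(e_k\|s_k\|).$$
Denote
$$E_k=B_k-I,\quad u_k=\frac{s_k}{\|s_k\|},\quad P_k=I-u_ku_k^T,\quad a_k=u_k^TE_ku_k,\quad b_k=P_kE_ku_k .$$
Then $B_ku_k=(1+a_k)u_k+b_k$, and substitution in (3) gives
$$B_{\bar k}=I+F_k+O(e_k),\qquad F_k:=P_kE_kP_k-\frac{b_kb_k^T}{1+a_k}. \tag{12}$$

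Let $\psi(B)=\operatorname{tr}B-\ln\det B$. Using $\det B_{\bar k}/\det B_k=y_k^Ts_k/s_k^TB_ks_k$, we obtain
$$\psi(B_{\bar k})=\psi(B_k)-\chi_k+O(e_k),\qquad \chi_k=a_k-\ln(1+a_k)+\frac{\|b_k\|^2}{1+a_k}\ge0 .$$
As $\psi$ is convex, $\psi(B_{k+1})\le\psi(B_k)-(1-\lambda)\chi_k+O(e_k)$. Since $\psi>0$ and $\sum e_k<\infty$, the sequence $\psi(B_k)$ is bounded and $\sum\chi_k<\infty$. The first fact bounds $B_k$ and $H_k$. The second then gives $\sum\|E_ku_k\|^2<\infty$.

Put $\omega_k=\|E_ku_k\|+e_k$, so that $\sum\omega_k^2<\infty$. We have $p_{\bar k}+g_k=-E_kp_{\bar k}=O(\omega_ke_k)$. By (12), $B_{k+1}-B_k=O(\omega_k)$, so $p_k-p_{\bar k}=O(\omega_ke_k)$. Thus both directions $p\in\{p_{\bar k},p_k\}$ satisfy $x_k+p=O(\omega_ke_k)$. It follows that
$$g_k^Tp=-(1+o(1))e_k^2,\qquad f(x_k+p)-f(x_k)=-(\tfrac12+o(1))e_k^2,\qquad \nabla f(x_k+p)^Tp=o(e_k^2).$$
Since $c_1<\frac12$, both unit steps satisfy (5) for large $k$, and then $e_{k+1}=O(\omega_ke_k)$. ∎

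### 3.2 Order of convergence

We keep the hypotheses of Theorem 2 and the notation of its proof, and assume in addition that $\lambda_k=O(\|g_k\|)$. This holds for the rule (6), since Theorem 2 shows that this rule gives $\lambda_k=0$ for all large $k$.

Put $\varepsilon_k=\|s_k\|$ and $\rho_k=\varepsilon_{k+1}/\varepsilon_k$. By the preceding proof, $\varepsilon_k/e_k\to1$ and $\rho_k\to0$. For $\delta>0$, define
$$\Psi_k(\delta)=\det\big(I+\delta^{-2}P_kE_k^2P_k\big)^{1/2}.$$
This measures the part of the matrix error that exceeds $\delta$ on the orthogonal complement of the current step. Below, $K\ge1$ denotes constants that may depend on the run, but not on the indices or on $\delta$.

**Lemma 4.** *For all large $k$ and all $\delta\ge\varepsilon_k$,*
$$\frac{\Psi_{k+1}(\delta)}{\Psi_k(\delta)}\le K\min\Big\{1,\ \max\Big\{\frac{\delta}{\sqrt{\rho_k}},\ \frac{\varepsilon_k}{\rho_k}\Big\}\Big\}.$$

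*Proof.* We drop the index $k$ and write $+$ for $k+1$. By (12) and the assumption on the weights, $E_+=F+O(\varepsilon)$. In particular, $I+F$ and its inverse are bounded. Both steps have unit step length, so
$$g=-Bs=-\varepsilon\big((1+a)u+b\big),\qquad g_+=g-H_+g+O(\varepsilon^2)=H_+E_+g+O(\varepsilon^2).$$
Using $s_+=-H_+g_+$ and $Fu=0$, we obtain
$$\rho\,u_+=(I+F)^{-2}Fb+O(\varepsilon). \tag{13}$$

Let $A=I+\delta^{-2}F^2$ and $w=\delta^{-1}A^{-1/2}b$. For every vector $v$,
$$\|EPv\|^2=\|PEPv\|^2+(b^Tv)^2,\qquad \|Fv\|\le\|PEPv\|+K|b^Tv| .$$
Hence $F^2+bb^T\preceq K\,PE^2P$, and
$$K\,\Psi(\delta)^2\ge\det(A+\delta^{-2}bb^T)=(1+\|w\|^2)\det A .$$
On the other hand, $E_+^2\preceq2F^2+K\varepsilon^2I$ and $\delta\ge\varepsilon$, so $I+\delta^{-2}E_+^2\preceq KA$. Compress both sides to $u_+^\perp$ and take determinants. By Cramer's rule, the compression of $A$ has determinant $(u_+^TA^{-1}u_+)\det A$. Therefore
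$$\frac{\Psi_+(\delta)}{\Psi(\delta)}\le K\,\frac{\|A^{-1/2}u_+\|}{\sqrt{1+\|w\|^2}} . \tag{14}$$
Since $A\succeq I$, this ratio is at most $K$. That proves the lemma when $\rho<\varepsilon$.

Let $\rho\ge\varepsilon$. Then (13) gives $\|Fb\|\le K\rho$. The matrices $A$ and $F$ commute, and $\|A^{-1/2}F\|\le\delta$. Hence
$$\|A^{-1/2}Fb\|^2=(A^{-1/2}b)^T(A^{-1/2}F)(Fb)\le K\delta^2\rho\|w\| .$$
Multiplying (13) by $A^{-1/2}$ now gives
$$\|A^{-1/2}u_+\|\le K\Big(\frac{\delta\sqrt{\|w\|}}{\sqrt\rho}+\frac\varepsilon\rho\Big).$$
Insert this in (14) and use $\|w\|\le1+\|w\|^2$. ∎

**Theorem 3.** *Let Assumptions A and B hold. Let the weights be given by (6), or more generally be admissible with $\lambda_k=O(\|g_k\|)$. Then*
$$\|x_{k+n}-x^*\|=O(\|x_k-x^*\|^2)\qquad\text{and}\qquad\liminf_{k\to\infty}\Big(\ln\frac1{\|x_k-x^*\|}\Big)^{1/k}\ge\sigma_n,$$
*where $\sigma_n$ is the positive root of $\sigma^{n+1}=\sigma^n+2$.*

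*Proof.* Put $\ell_k=\ln(1/\varepsilon_k)$ and $r_k=\ell_{k+1}-\ell_k$. Then $r_k\to\infty$, and we consider only indices so large that $\ell_k,r_k>0$ and Lemma 4 applies. For $t\ge0$, define
$$U_k(t)=(n-1)t-\ln\Psi_k(e^{-t})=-\tfrac12\sum_{i=1}^{n-1}\ln(e^{-2t}+\mu_{k,i}),$$
where the $\mu_{k,i}\ge0$ are the eigenvalues of the compression of $E_k^2$ to $u_k^\perp$. The function $U_k$ is nondecreasing, and $-K\le U_k(t)\le(n-1)t$. Define also
$$\Gamma_k(t)=\max\big\{0,\ \min\{t-r_k/2,\ \ell_k-r_k\}\big\}.$$

Lemma 4 says that $U_{k+1}(t)\ge U_k(t)+\Gamma_k(t)-K$ for $0\le t\le\ell_k$. Since $U_{k+1}$ is nondecreasing and $\Gamma_k$ is constant on $[\ell_k,\infty)$, for every $t\ge0$ we have
$$U_{k+1}(\min\{t,\ell_{k+1}\})\ge U_k(\min\{t,\ell_k\})+\Gamma_k(t)-K .$$
Summing,
$$\sum_{k=j}^{N-1}\Gamma_k(t)\le(n-1)\min\{t,\ell_N\}+K(N-j+1), \tag{15}$$
with $K$ independent of $t$, $j$ and $N$.

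First take $t=\ell_j$ and $N=j+n$. As $\Gamma_k(\ell_j)\ge\ell_j-r_k$ for $k\ge j$, (15) gives $\ell_{j+n}\ge2\ell_j-K(n+1)$. This is the first assertion.

Next fix $T\ge3$, and take $j$ so large that $\ell_j\ge T$ and $r_k\ge2T$ for $k\ge j$. Put $\nu_k=\ell_{k+1}/\ell_k>1$. If $\nu_k<2$, then $\Gamma_k$ vanishes up to $r_k/2$, has slope one on $[r_k/2,\ \ell_k-r_k/2]$, and is constant afterwards. Integration by parts gives
$$\int_T^\infty\frac{\Gamma_k(t)}{t^2}\,dt=\ln\frac{2\ell_k-r_k}{r_k}=\ln\frac{3-\nu_k}{\nu_k-1}\ge\ln\frac2{\nu_k(\nu_k-1)},$$
because $3-\nu\ge2/\nu$ on $[1,2]$. The same lower bound for the integral holds when $\nu_k\ge2$, since it is then nonpositive.

Integrate (15) against $t^{-2}\,dt$ over $[T,\infty)$. The integral of $\min\{t,\ell_N\}t^{-2}$ is $1+\ln(\ell_N/T)\le\ln\ell_N$, so
$$\sum_{k=j}^{N-1}\ln\frac2{\nu_k(\nu_k-1)}\le(n-1)\ln\ell_N+\frac{K(N-j+1)}T .$$
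The summand is a convex function of $\ln\nu_k$. Let $\bar\nu=(\ell_N/\ell_j)^{1/(N-j)}$ be the geometric mean of the $\nu_k$. By Jensen's inequality, as $N\to\infty$,
$$\ln\frac2{\bar\nu(\bar\nu-1)}\le(n-1)\ln\bar\nu+\frac KT+o(1).$$
Equivalently, $\bar\nu^{\,n}(\bar\nu-1)\ge2e^{-K/T-o(1)}$. Thus $\liminf\ell_N^{1/N}$ is at least the positive root of $\sigma^n(\sigma-1)=2e^{-K/T}$. Let $T\to\infty$, and note that $\ell_k=\ln(1/\|x_k-x^*\|)+O(1)$. ∎

### 3.3 Algorithm

No linear system has to be solved. When $\lambda_k=0$, the matrix $H_{k+1}$ is the usual inverse BFGS update of $H_k$. When $\lambda_k=\lambda$, two applications of the Sherman–Morrison formula give
$$\tilde H=H_k+\frac{1-\lambda}{\lambda}\,\frac{p_{\bar k}p_{\bar k}^T}{h_k},\qquad H_{k+1}=\tilde H-\frac{(1-\lambda)\tilde Hy_ky_k^T\tilde H}{y_k^Ts_k+(1-\lambda)y_k^T\tilde Hy_k}. \tag{16}$$

**Algorithm 1.** Given $x_0$, $H_0\succ0$ and $\lambda\in(0,1)$, repeat the following steps until $\|g_k\|$ is below the tolerance.

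1. Find $x_{\bar k}$ by a Wolfe search from $x_k$ along $-H_kg_k$, trying the unit step first.
2. Choose $\lambda_k$ by (6).
3. Compute $H_{k+1}$ by the inverse BFGS formula if $\lambda_k=0$, and by (16) otherwise.
4. Find $x_{k+1}$ by a Wolfe search from $x_k$ along $-H_{k+1}g_k$, trying the unit step first.

Under Assumptions A and B, every late iteration costs two evaluations of $f$ and $\nabla f$, and $O(n^2)$ arithmetic operations.

## 4 Examples and discussions

We first show that Theorem 3 fails for a constant positive weight.

**Example 1.** Let $f(x)=\frac12\|x\|^2$, $x_0\neq0$, $c_1<\frac12$, $\lambda_k\equiv\lambda$, and $B_0=(1+\beta)I$ with $0<\beta\le c_2$. The iterates stay on the line $\mathbb Rx_0$, on which $B_k$ acts as multiplication by $1+\beta\lambda^k$. All unit steps satisfy (5), and
$$x_{k+1}=\frac{\beta\lambda^{k+1}}{1+\beta\lambda^{k+1}}\,x_k .$$
So $\ln(1/\|x_k\|)\sim\frac12k^2\ln(1/\lambda)$, and the R-order is one.

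Next we show that Theorem 1 fails for the constant weight zero. This is so even under the strong Wolfe conditions, in which the second inequality of (5) is replaced by $|\nabla f(x_k+s)^Ts|\le c_2|g_k^Ts|$. As in Theorem 1, the unit step is given no preference.

**Theorem 4.** *Let $0<c_1<\frac12$ and $c_1<c_2<1$. There are a function $f\in C^\infty(\mathbb R^2)$ with $\frac12I\preceq\nabla^2f\preceq2I$ and a run of (2)–(4) with $\lambda_k\equiv0$, such that all steps satisfy the strong Wolfe conditions and $x_k$ converges to a nonstationary point.*

*Proof.* **The function.** Put $a=c_2/2$ and $e=(1,0)$. Let $\chi$ be smooth, equal to one near $ae$, and supported in the disc of radius $a/2$ about $ae$. Define
$$f(x)=\tfrac12\|x\|^2-\beta(1-a)\chi(x)\,x^{(2)},\qquad \hat x=(a,\ \beta(1-a)),$$
where $x^{(2)}$ is the second coordinate. Near $0$ and near $e$ we have $f=\frac12\|x\|^2$.

For $\beta=0$, the steps from $e$ to $0$ and from $e$ to $\hat x$ satisfy the strong Wolfe conditions strictly. Fix $\beta>0$ so small that this remains true, that the Hessian bounds hold, and that $\chi=1$ near $\hat x$. Every step whose endpoints are sufficiently close to one of these two pairs then satisfies the conditions too.

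**The matrices.** We number the iterations from a large integer $N$. The constants in $O(\cdot)$ below do not depend on $k$ or $N$. Put $\zeta_k=(-1)^{k+1}k^{-2/3}$ and
$$Y_k=(1,\zeta_k),\qquad S_k=\begin{cases}(1,\zeta_k),&k\text{ even},\\(1,\zeta_k-\beta),&k\text{ odd},\end{cases}\qquad \pi_k=Y_k^TS_k .$$
Write $v^\perp=(-v^{(2)},v^{(1)})$. A positive definite matrix $B_{k+1}$ with $B_{k+1}S_k=Y_k$ has the form
$$B_{k+1}=\frac{Y_kY_k^T}{\pi_k}+\mu_kS_k^\perp(S_k^\perp)^T,\qquad H_{k+1}=\frac{S_kS_k^T}{\pi_k}+\frac{Y_k^\perp(Y_k^\perp)^T}{\mu_k\pi_k^2}, \tag{17}$$
where $\mu_k>0$, and its determinant is $\mu_k\pi_k$.

Define $B_N$ by (17) with $\mu_{N-1}=(N-1)^{-2}$. For $k\ge N$, let $B_{k+1}$ be the BFGS update of $B_k$ with the pair $(S_k,Y_k)$. The choice of signs gives $Y_k^TS_{k+1}=\pi_k+\beta|\zeta_k|+O(\zeta_k^2)$. By the BFGS determinant formula, for $N$ large,
$$\frac{\mu_{k+1}}{\mu_k}=\frac{\pi_k}{S_{k+1}^TB_{k+1}S_{k+1}}\le\Big(\frac{\pi_k}{Y_k^TS_{k+1}}\Big)^2\le1-\beta k^{-2/3}\le\frac{k^2}{(k+1)^2}.$$
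Hence $\mu_k\le k^{-2}=|\zeta_k|^3$. By (17), for $k\ge N-1$ the vector $B_{k+1}S_{k+1}$ is a positive multiple of a vector
$$X_{k+1}=\big(1,\ \zeta_k+O(|\zeta_k|^3)\big).$$

**The first phase.** Start from $x_N=X_N$. Suppose that $x_k=\xi_kX_k$ is close to $e$. Then $g_k=x_k$, so $p_{\bar k}$ is a positive multiple of $-S_k$.

For even $k$, take $s_k=-S_k$. The trial point is close to $0$, and $y_k=-Y_k$. For odd $k$, take $s_k=-(1-a)S_k$. The trial point is close to $\hat x$, and $y_k=-(1-a)Y_k$. In both cases the strong Wolfe conditions hold, and (3) produces the matrix $B_{k+1}$ defined above.

**The second phase.** Put $z_k=(Y_k^\perp)^TX_k=\zeta_{k-1}-\zeta_k+O(|\zeta_k|^3)$, so that $|\zeta_k|\le|z_k|\le3|\zeta_k|$. By (17), $H_{k+1}X_k$ is a positive multiple of $z_kv_k$, where $v_k=Y_k^\perp+O(\zeta_k^2)$. The search ray therefore consists of the points
$$\xi_k(X_k-\vartheta z_kv_k),\qquad\vartheta>0 .$$
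The function $\frac12\|x\|^2$ is least on this ray at $\vartheta^*$, and the ray meets the line $\mathbb RX_{k+1}$ at $\vartheta_k$, where
$$\vartheta^*=\frac{X_k^Tv_k}{z_k\|v_k\|^2}=1+O(|\zeta_k|),\qquad \vartheta_k=\frac{(X_{k+1}^\perp)^TX_k}{z_k(X_{k+1}^\perp)^Tv_k}=1+O(\zeta_k^2).$$
Take $\vartheta=\vartheta_k$. The step stays near $e$, where $f=\frac12\|x\|^2$, and $\vartheta_k/\vartheta^*$ is close to one. Since $c_1<\frac12$, the strong Wolfe conditions hold.

The new iterate is $x_{k+1}=\xi_{k+1}X_{k+1}$. The first coordinate of $z_kv_k$ is $O(\zeta_k^2)$, so $\xi_{k+1}=\xi_k(1+O(k^{-4/3}))$. Hence $\xi_k=1+O(N^{-1/3})$ uniformly in $k$, which closes the induction for large $N$. The sequence $\xi_k$ has a limit $\xi$ close to one. Thus $x_k\to\xi e$, where the gradient is $\xi e\ne0$. ∎

Table 1 compares the lower bounds on the R-order per iteration. The inequality $\sigma_n>\tau_n$ holds for all $n\ge2$, because $\tau_n^n(\tau_n-1)=\tau_n<2$.

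**Table 1.** Lower bounds on the R-order.

| $n$ | $2^{1/n}$ [2, 14] | $\tau_n$ [8, 11] | $\sigma_n$ (Theorem 3) |
|---|---|---|---|
| 2 | 1.414 | 1.618 | 1.696 |
| 3 | 1.260 | 1.466 | 1.544 |
| 5 | 1.149 | 1.325 | 1.388 |
| 10 | 1.072 | 1.197 | 1.237 |

This comparison counts iterations, that is, matrix updates. Per gradient evaluation the bound is $\sqrt{\sigma_n}$. That is smaller than the positive root of $t^{n+1}=t^n+1$, the local order obtained in [6] by an update that uses products with the Jacobian. Also, the bound in [8] holds from an explicit iteration on, while ours are asymptotic.

## 5 Conclusion

The two-phase scheme of [4] converges globally on convex $C^2$ functions with bounded level sets, with no hypothesis on the search directions, and it owes this property to the averaging. Near a nondegenerate minimizer, the same averaging can hold the R-order down to one. The switching rule (6) keeps the global guarantee and gives R-order at least $\sigma_n$.

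We do not claim that $\sigma_n$ is sharp. The global rates in Theorem 1 are weaker than the rates $O(1/N)$ and $\exp(-cNm/M)$ known for classical BFGS [5, 7], and we do not know whether they can be improved.
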